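# Bayes risk of probabilistic low-rank matrix estimation: Channel universality for every prior, target and loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matrix with entries of order $n^{-1/2}$ is measured entry by entry through a noisy channel. Lesieur, Krzakala and Zdeborová predicted that, for low-rank signals with independent rows, only the Fisher information of the channel affects the minimum mean squared error (MMSE). Existing proofs cover the free energy and quantities derived from it. We prove a finite-size comparison between channels that holds for every prior, every quantity to be estimated and every bounded loss on a short answer. Under differentiability in quadratic mean alone, the channel with larger Fisher information is better once $o(n)$ entries are disclosed. Without disclosed entries, smooth channels are ordered by a $2\times2$ information matrix, for answers of $o(\sqrt n/\log n)$ bits, and this matrix is also necessary. Fisher information alone still decides which tasks can be solved with vanishing risk. We apply the results to the stochastic block model with any number of groups.

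## I. Introduction

Many questions about networks and data tables come down to inferring a structured matrix from noisy measurements of its entries. Two standard models, studied in [1], are

$$W=\frac{1}{\sqrt n}XKX^\top,\qquad W=\frac1{\sqrt n}UV^\top. \tag{1}$$

The rank and $K$ are fixed, the factors have of order $n$ independent rows, and each entry $w$ is seen through a channel $P_w=P_{\rm out}(\cdot|w)$. The main claim of [1] is that the limiting MMSE equals that of Gaussian noise with the same Fisher information.

We drop all structure from the signal. List the observed entries as $W\in\Omega^N$, where $\Omega\subset[-\delta,\delta]$. Let $T$ be any quantity of interest. The *prior* is the joint law of $(T,W)$, and it is arbitrary. Given $(T,W)$, the observations $Y_i\sim P_{W_i}$ are independent. The models (1) with bounded rows have $N\asymp n^2$ and $\delta\asymp n^{-1/2}$, which we call the *matrix scaling*.

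A *task* is a finite set $A$ of at least two answers together with a loss $\mathcal L(a,T)\in[0,1]$. We write

$$b=\log|A|,\qquad \mathcal R(P)=\min_{\hat a}\ \mathbb E\,\mathcal L(\hat a(Y),T).$$

For a square-integrable $f=f(T)$, its MMSE is denoted ${\rm mmse}(f|P)$.

We use two classes of channels. Expectation under $P_0$ is denoted $\mathbb E_0$. A channel with densities $p_w$ is *regular* if it is differentiable in quadratic mean at zero:

$$\big\|\sqrt{p_w}-\sqrt{p_0}-\tfrac w2S\sqrt{p_0}\big\|_2=o(w).$$

Its Fisher information is $\lambda=\mathbb E_0S^2$, written $1/\Delta$ in [1].

A channel is *smooth of order $k$* if, for small $w$, the ratio $\ell_w=dP_w/dP_0$ exists and

$$\ell_w=1+\sum_{j=1}^kw^jS_j+O(w^{k+1})\ \text{ in }L^2(P_0),\qquad |\log\ell_w|\le|w|H, \tag{2}$$

where $\mathbb E_0e^{cH}<\infty$ for some $c>0$. Its *information matrix* is

$$B=(\mathbb E_0S_iS_j)_{i,j\le k}.$$

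This is the matrix of Bhattacharyya [2], and $B_{11}=\lambda$.

### A. Examples

- The Gaussian channel $G_\lambda$, with output $w+\lambda^{-1/2}\xi$ and $\xi$ standard normal, is smooth of every order. For $k=2$ it has $B={\rm diag}(\lambda,\lambda^2/2)$.
- The block model channel outputs an edge with probability $p_{\rm out}+\mu w$. For $k=2$ it has $B={\rm diag}(\lambda,0)$.
- Logistic and Student noise are smooth. The two-sided exponential noise of [1] is regular.
- The signal may have dependent rows, unknown or growing rank, or be a tensor. Only the size of its entries matters.
- A task may be to test for a signal, to find the number of groups, or to list some members of a hidden group.

### B. Contribution and closely related work

Universality of the mutual information was proved for the two-group block model in [3], and for rank-one signals and smooth channels in [4]. Several groups are treated in [5]. Formulas for the Gaussian channel were established in [6], [7]. Later work covers mismatched rank-one inference and its overlaps [8], and channels with zero Fisher information [9]. The most general result we know is [10], which compares free energies for rank-one tensors under arbitrary priors and mismatch. On the computational side, [11] proves universality for low coordinate degree tests.

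The information-theoretic proofs compare free energies, up to an error that is allowed to grow with $n$. Such a comparison does not determine the risk of a general task, since one bit of information can change that risk completely. We compare the risks directly and obtain the following.

1. For regular channels, larger Fisher information is better for every prior and target, after a vanishing number of entries per row is disclosed (Theorem 1).
2. For smooth channels no disclosure is needed. In the matrix scaling the $2\times2$ information matrix is a complete invariant (Theorems 2 and 4). Fisher information alone determines whether a risk can tend to zero (Corollary 1).
3. The MMSE statement of [1] holds in both models (1), with bounded rows, for every regular channel. Under a condition on relative entropy it holds for all priors (Theorem 3).

Several ideas are borrowed. Comparing squared errors one entry at a time is the tensorization of the less-noisy order, used with erasure channels in [12]–[14]. The soft maximum appears in replacement arguments in [15], and the multiplicative bound on its Hessian is of the kind used in [16]. Comparison over tasks with a bounded number of answers goes back to Le Cam; see [17]. A functional of the second derivative of the noise density was already known to affect weak detection [18].

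The new step is to make the error of each replacement proportional to what that entry contributes to the task. A small margin in information then absorbs all these errors, however many entries there are.

## II. Comparison of output channels

### A. From one entry to the whole matrix

Let a single entry $w$ have law $\nu$ on $\Omega$. Write $\langle\cdot\rangle$ for the mean under $\nu$, and $\langle\cdot\rangle_y$ for the posterior mean after the output $y$. For a positive semidefinite $k\times k$ matrix $B$, put

$$q(f)=\sum_{i,j=1}^kB_{ij}\langle fw^i\rangle\langle fw^j\rangle.$$

We call a channel *$(B,\tau,\rho)$-linear on $\Omega$* if, for every $\nu$, there is a set $\mathcal G$ of outputs with three properties.

- **(L1)** $P_w(\mathcal G^c)\le\rho$ for all $w\in\Omega$.
- **(L2)** $|\langle f\rangle_y-\langle f\rangle|\le\tau$ whenever $y\in\mathcal G$ and $|f|\le1$.
- **(L3)** If $\langle f\rangle=0$, then $v(f)=\mathbb E[\langle f\rangle_Y^2\mathbf 1_{\mathcal G}(Y)]$ satisfies
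$$\big|\sqrt{v(f)}-\sqrt{q(f)}\big|\le\tau\sqrt{q(f)}+\sqrt{\rho\langle f^2\rangle}.$$

Set $\tau_\delta=\delta\log(1/\delta)$. When the envelopes $H$ of the channels under discussion are bounded, take $\tau_\delta=\delta$ instead.

**Lemma 1.** *On $[-\delta,\delta]$, as $\delta\to0$:*

*(a) a regular channel is $(\lambda,\tau,\rho)$-linear with $\tau=o(1)$, $\rho=o(\delta^2)$ and $\rho\le\tau^2$;*

*(b) a smooth channel of order $k$ is $(B,C\tau_\delta,C\delta^{2k+2})$-linear, where $C$ depends only on the constants in (2).*

The proof is in Appendix A.

Let $Q^{+\sigma}$ be the channel that discloses $w$ with probability $\sigma$ and otherwise acts as $Q$. The observer knows which case occurred.

**Proposition 1.** *Let $P$ be $(B_P,\tau,\rho)$-linear and $Q$ be $(B_Q,\tau,\rho)$-linear on $\Omega$, with $\rho\le\tau^2$. Suppose that $B_P\preceq(1-\epsilon)B_Q$ for some $0<\epsilon<1$. Let*

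$$1\le\beta\le\frac{\epsilon}{40\tau},\qquad\sigma=\frac{160\beta\rho}{\epsilon}.$$

*Then, for every $N$, every prior, every $f$ and every task,*

$${\rm mmse}(f|Q^{+\sigma})\le{\rm mmse}(f|P),\qquad \mathcal R(Q^{+\sigma})\le\mathcal R(P)+b/\beta. \tag{3}$$

*Proof.* For the first inequality take $u=f$ and $\phi(z)=z^2$. For the second take

$$u=(1-\mathcal L(a,T))_{a\in A},\qquad \phi(z)=\frac1\beta\log\sum_{a\in A}e^{\beta z_a}.$$

In the second case $\max_az_a\le\phi(z)\le\max_az_a+b/\beta$. So in both cases it is enough to show that $\mathbb E\,\phi(\mathbb E[u|Y])$ does not decrease when $P$ is replaced by $Q^{+\sigma}$ at one entry $i$, whatever channels are used at the other entries.

Condition on the other observations. Let $\nu$ be the conditional law of $W_i$ and $z_0$ the conditional mean of $u$. Let $z_0+d(w)$ be that mean given also $W_i=w$. Then $\langle d\rangle=0$, and observing $y$ moves the mean to $z_0+\langle d\rangle_y$. Define

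$$\Gamma(z)=\phi(z_0+z)-\phi(z_0)-\nabla\phi(z_0)\cdot z,\qquad |z|_*^2=\tfrac12z^\top\nabla^2\phi(z_0)z.$$

The function $\Gamma$ is convex and nonnegative. The expected gain in $\phi$ from observing entry $i$ is $g(P)=\mathbb E\,\Gamma(\langle d\rangle_Y)$. The gain from disclosing it is $g_*=\langle\Gamma(d)\rangle$. We must prove

$$g(P)\le(1-\sigma)g(Q)+\sigma g_*. \tag{4}$$

For the soft maximum, $z^\top\nabla^2\phi\,z$ is $\beta$ times the variance of $z_a$ under the weights $\nabla\phi$. Between $z_0$ and $z_0+z$, each weight changes by a factor at most $e^{2\beta\|z\|_\infty}$. A variance is a minimum of weighted sums of squares, so it changes by at most the same factor. Taylor's formula gives

$$e^{-2\beta\|z\|_\infty}|z|_*^2\le\Gamma(z)\le e^{2\beta\|z\|_\infty}|z|_*^2. \tag{5}$$

Here $\|d\|_\infty\le1$. By convexity $\Gamma(d)\ge\beta\,\Gamma(d/\beta)$, and therefore

$$\langle|d|_*^2\rangle\le e^2\beta g_*. \tag{6}$$

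Put $v_P=\mathbb E[|\langle d\rangle_Y|_*^2\mathbf 1_{\mathcal G}]$ under $P$, and define $v_Q$ in the same way. On $\mathcal G$ we use (L2) and (5). Off $\mathcal G$, Jensen's inequality and (L1) give

$$\mathbb E[\Gamma(\langle d\rangle_Y)\mathbf 1_{\mathcal G^c}]\le\mathbb E[\Gamma(d(W_i))\mathbf 1_{\mathcal G^c}]\le\rho g_*.$$

Hence

$$g(P)\le e^{2\beta\tau}v_P+\rho g_*,\qquad g(Q)\ge e^{-2\beta\tau}v_Q. \tag{7}$$

For the square, $\Gamma(z)=|z|_*^2$, so (6) and (7) hold in that case too.

The form $|\cdot|_*^2$ is a sum of squares of linear forms. Apply (L3) to each of these forms evaluated at $d$, and let $q_P,q_Q$ be the sums of the corresponding values of $q$. Put $x=(e^2\beta\rho g_*)^{1/2}$. The triangle inequality and (6) give

$$\sqrt{v_P}\le(1+\tau)\sqrt{q_P}+x,\qquad(1-\tau)\sqrt{q_Q}\le\sqrt{v_Q}+x.$$

Since $q_P\le(1-\epsilon)q_Q$, we get

$$\sqrt{v_P}\le\kappa\sqrt{v_Q}+2x,\qquad \kappa^2=(1-\epsilon)\Big(\frac{1+\tau}{1-\tau}\Big)^2\le e^{-7\epsilon/8}.$$

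Thus $v_P\le(1+\epsilon/4)\kappa^2v_Q+20x^2/\epsilon$. Inserting this into (7) and using $\beta\tau\le\epsilon/40$ yields

$$g(P)\le e^{-\epsilon/2}g(Q)+\sigma g_*.$$

Finally $\sigma\le4\rho/\tau\le\epsilon/10$, so $e^{-\epsilon/2}\le1-\sigma$. This proves (4). ∎

The probability that some entry is disclosed is at most $N\sigma$, so $\mathcal R(Q)\le\mathcal R(Q^{+\sigma})+N\sigma$. Choose $\beta=\min\{\epsilon/(40\tau),\sqrt{b\epsilon/(N\rho)}\}$. Then, with an absolute constant $C$,

$$\mathcal R(Q)\le\mathcal R(P)+C\Big(\frac{b\tau}{\epsilon}+\sqrt{\frac{bN\rho}{\epsilon}}\Big). \tag{8}$$

If this choice gives $\beta<1$, then (8) is trivial because $b\ge\log2$.

### B. Summary of the comparison results

**Theorem 1.** *Let $P$ and $Q$ be regular, with $\lambda_P<\lambda_Q$. There are $\sigma(\delta)=o(\delta^2)$ and $\eta(\delta)=o(1)$, depending only on the two channels, with the following property. For all small $\delta$, and for every $N$, prior, $f$ and task,*

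$${\rm mmse}(f|Q^{+\sigma})\le{\rm mmse}(f|P),\qquad\mathcal R(Q^{+\sigma})\le\mathcal R(P)+\eta b.$$

*Proof.* Use Lemma 1(a) and Proposition 1 with $\epsilon$ fixed. Let $\beta\to\infty$ slowly enough that $\beta\tau\to0$ and $\beta\rho=o(\delta^2)$. ∎

Either channel may be Gaussian. In the matrix scaling, only $o(n)$ of the order $n^2$ entries are disclosed on average. The MMSE inequality has no error term.

**Theorem 2.** *Let $P$ and $Q$ be smooth of order $k$, with $B_P\preceq(1-\epsilon)B_Q$ and $0<\epsilon<1$. For all small $\delta$, and for every $N$, prior and task,*

$$\mathcal R(Q)\le\mathcal R(P)+C\Big(\frac{b\tau_\delta}{\epsilon}+\sqrt{\frac{bN\delta^{2k+2}}{\epsilon}}\Big).$$

*If $\epsilon\ge C\tau_\delta$ and $0\le f\le1$, then also*

$${\rm mmse}(f|Q)\le{\rm mmse}(f|P)+CN\delta^{2k+2}/\epsilon.$$

*The constant $C$ and the range of $\delta$ depend only on the constants in (2).*

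*Proof.* The first bound is (8) combined with Lemma 1(b). For the second, take $\beta=1$ in (3) and remove the disclosed entries at cost $N\sigma$. ∎

In the matrix scaling we take $k=2$ and obtain

$$\mathcal R(Q)\le\mathcal R(P)+\frac{Cb\log n}{\epsilon\sqrt n}. \tag{9}$$

Tensors of order $p\ge3$ have $N\asymp n^p$ and $\delta\asymp n^{-(p-1)/2}$, so $N\delta^4\to0$. For them $k=1$ suffices, and Fisher information alone orders the channels.

To treat equal information, let $P^s$ keep each output of $P$ with probability $s$ and erase it otherwise. This multiplies $B$ by $s$, and the constants in (2) are uniform in $s$. Suppose that $B_P=B_Q$ for $k=2$. Then (9) compares $Q^s$ with $P^{(1-\epsilon)s}$, and likewise with $P$ and $Q$ exchanged. Moreover

$$\int_0^1\big[\mathcal R(P^{(1-\epsilon)s})-\mathcal R(P^s)\big]ds\le\frac\epsilon{1-\epsilon},$$

and the integrand is nonnegative. Optimizing over $\epsilon$ gives, for every prior and task in the matrix scaling,

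$$\int_0^1|\mathcal R(P^s)-\mathcal R(Q^s)|\,ds\le C\Big(\frac{b\log n}{\sqrt n}\Big)^{1/2}. \tag{10}$$

If we only ask whether a task can be solved reliably, the other entries of $B$ play no role.

**Corollary 1.** *Let $P$ and $Q$ be smooth of order 2, with $\lambda_P<\lambda_Q$. In the matrix scaling, for every prior and task,*

$$\mathcal R(Q)\le C\Big(\mathcal R(P)+\frac{b\log n}{\sqrt n}\Big)^{1/2}.$$

*Proof.* Let $Q'$ output the result of $Q$ together with $\sqrt c\,w^2+\xi$, for an independent standard normal $\xi$. It is smooth of order 2, with $B_{Q'}=B_Q+{\rm diag}(0,c)$. Fix $\epsilon>0$ with $\lambda_P<(1-\epsilon)\lambda_Q$. For large $c$ we have $B_P\preceq(1-\epsilon)B_{Q'}$, so (9) bounds $\mathcal R(Q')$.

Given data from $Q$, run the optimal rule for $Q'$ with pure noise in place of the extra outputs. Given $W$, the density of this noise relative to the true extra outputs has second moment $\exp(c\sum_iW_i^4)\le C$. Cauchy–Schwarz and $\mathcal L^2\le\mathcal L$ give $\mathcal R(Q)\le C\sqrt{\mathcal R(Q')}$. ∎

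### C. Remark about losses on the whole estimator

An assignment of labels to all $n$ rows has $b\asymp n$, which is too large for (9). The usual losses nevertheless reduce to small tasks.

Let $T=(x_1,\dots,x_n)$ and $\hat x\in\mathcal A^n$, with $\mathcal A$ finite. Consider the loss

$$\varphi\Big(\frac1n\sum_{i=1}^n\psi(\hat x_i,x_i)\Big), \tag{11}$$

where $\psi$ takes values in a Euclidean unit ball, and $\varphi$ is $1$-Lipschitz with values in $[0,1]$. Up to a constant factor, this includes the fraction of misclassified nodes under the best permutation of the groups.

Draw $M$ indices $J=(j_1,\dots,j_M)$ independently and uniformly. Let $\mathcal R_J$ be the risk of the task that labels only these positions, with the average in (11) taken over them. This task has $b=M\log|\mathcal A|$.

**Lemma 2.** *For every prior and channel, $|\mathcal R-\mathbb E_J\mathcal R_J|\le C\sqrt{|\mathcal A|/M}+n^{-1/2}$.*

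The proof is in Appendix B. For fixed $\mathcal A$, take $M$ of order $(\epsilon/\tau_\delta)^{2/3}$. Then (9) holds for the losses (11) with error $C(\tau_\delta/\epsilon)^{1/3}$. Theorem 1 and Corollary 1 extend in the same way, with $o(1)$ in place of their error terms.

### D. MMSE for $XKX^\top$ and $UV^\top$ decompositions

When the target is $W$ itself, neither disclosure nor smoothness is needed. Define

$$\mathcal M(P)=\frac1{N\delta^2}\sum_{i=1}^N{\rm mmse}(W_i|P),\qquad\mathcal M_\lambda=\mathcal M(G_\lambda).$$

**Theorem 3.** *Let $P$ be regular with Fisher information $\lambda$, and fix $0<\epsilon<\lambda$. As $\delta\to0$, uniformly over $N$ and the prior,*

$$\mathcal M(P)\le\mathcal M_{\lambda-\epsilon}+o(1).$$

*The bound $\mathcal M(P)\ge\mathcal M_{\lambda+\epsilon}-o(1)$ holds in each of the following cases:*

*(i) for all priors, if $D(P_w\|P_0)\le(\lambda/2+o(1))w^2$;*

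*(ii) for every regular channel, if $W$ follows one of the models (1) with independent bounded rows.*

The proof is in Appendix C. If $\mathcal M_\lambda$ has a limit that is continuous at $\lambda$, then in both cases $\mathcal M(P)$ has the same limit. For bounded priors, the Gaussian MMSE formulas of [6], [7] therefore hold for every regular channel, at their points of continuity.

## III. Limits of universality and examples for clustering

### A. What cannot be removed

**Theorem 4.** *Let $P$ and $Q$ be smooth of order 2, and suppose that $B_Q-B_P$ is not positive semidefinite. There are priors on matrices of rank at most two, with entries $O(n^{-1/2})$ observed off the diagonal, and a task with two answers such that*

$$\liminf_{n\to\infty}\,[\mathcal R(Q)-\mathcal R(P)]>0.$$

*Moreover, $B_P=B_Q$ if and only if the integral in (10) tends to zero for all sequences of priors in the matrix scaling and all tasks with two answers.*

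The proof is in Appendix D. For example, Gaussian noise is asymptotically at least as good as a block model channel of smaller Fisher information, for every task covered by (9). The reverse statement fails.

Some restriction on $b$ is also necessary. Let $P_{\pi,h}$ output a sign of mean $hw$ with probability $\pi$, and nothing otherwise. By (13) below it is $(\pi h^2,O(\delta),0)$-linear. For two such channels with a fixed margin, (8) has error $O(b\delta)$ for every $N$.

*This error term is sharp.* Take $P=P_{1/8,2}$ and $Q=P_{1,1}$, so that $\lambda_P=\lambda_Q/2$. Let $M=\lfloor1/\delta\rfloor$. Form $17^M$ independent blocks, each made of $M$ copies of a uniform element of $\{\pm\delta\}$. The task is to name one block and its sign, so $b=O(1/\delta)$.

Under $P$, a given block shows $M$ plus signs with probability at least $16^{-M}$. With high probability some block does, and its log-odds tend to 4. Under $Q$, the log-odds of any block are at most $2+o(1)$ in absolute value. Hence

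$$\mathcal R(P)\le\frac1{1+e^4}+o(1),\qquad\mathcal R(Q)\ge\frac1{1+e^2}-o(1).$$

*With polynomially many entries, comparison fails at $b\asymp\delta^{-2}$.* Take $N=\lfloor\delta^{-2}\rfloor$ independent uniform entries in $\{\pm\delta\}$. The task is to guess more than half of the signs correctly. Following the observed signs is optimal. Under $P_{\pi,h}$ it succeeds with probability tending to $\Phi(\pi h)$, where $\Phi$ is the standard normal distribution function. So $P_{1,1}$ beats $P_{1/8,4}$, although it has half the Fisher information.

### B. Clustering with any number of groups

For two-valued signals, Fisher information is the only invariant. Let the labels $x_1,\dots,x_n$ have any joint law, with any number of groups. Join two nodes with probability $p_{\rm in}$ if their labels agree and $p_{\rm out}$ otherwise. These probabilities may depend on $n$. Put

$$\theta=\frac{(p_{\rm in}-p_{\rm out})^2}{p_{\rm out}(1-p_{\rm out})},\qquad \tau=\frac{|p_{\rm in}-p_{\rm out}|}{\min(p_{\rm out},1-p_{\rm out})}+\sqrt{\theta\log n}+\frac1n.$$

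Let $\mathcal R_G(\theta)$ be the risk given the Gaussian data $\sqrt\theta\,\mathbf 1\{x_i=x_j\}+\xi_{ij}$, $i<j$.

**Corollary 2.** *There is an absolute constant $C$ such that, for every task and $0<\epsilon<1$,*

$$\mathcal R_G((1+\epsilon)\theta)-\frac{Cb\tau}{\epsilon}\le\mathcal R_{\rm SBM}\le\mathcal R_G((1-\epsilon)\theta)+\frac{Cb\tau}{\epsilon}.$$

*Proof.* We may assume that $\tau$ is small. Take $\Omega=\{0,1\}$. For centered $f$,

$$\langle f\ell\rangle=\langle fw\rangle(\ell_1-1).$$

For the graph, $\mathbb E_0(\ell_1-1)^2=\theta$ and $|\ell_1-1|\le\tau$. By (13), this channel is $(\theta,C\tau,0)$-linear.

For the Gaussian data at a level $\theta'\le2\theta$, we have $\mathbb E_0(\ell_1-1)^2=e^{\theta'}-1$. Applying (13) with $\mathcal G=\{|y|\le C\sqrt{\log n}\}$ shows that this channel is $(\theta',C\tau,n^{-10})$-linear. Now use (8) in both directions. Its last term is absorbed because $\tau\ge1/n$. ∎

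In the dense regime of [1], $\tau\asymp\sqrt{\log n/n}$. For tasks with a fixed number of answers, community detection and submatrix localization thus have the same risk up to a relative shift $n^{-1/2+o(1)}$ of the noise level. No continuity is assumed, so this also holds inside a phase transition.

The corollary is informative whenever $\tau\to0$. This includes $\theta\asymp1/n$ with $p_{\rm out}\le1/2$ and any diverging average degree. For a fixed number of groups, Lemma 2 gives the same comparison for the optimal fraction of misclassified nodes, with error $O((\tau/\epsilon)^{1/3})$.

## IV. Conclusions and perspectives

Channel universality does not depend on low rank, on independent rows, or on the squared loss. Fisher information governs the matrix MMSE and the thresholds for reliable inference. General risks of smooth channels depend on exactly two further numbers, $B_{12}$ and $B_{22}$.

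Three questions are not settled here. In the matrix scaling we prove comparison for answers of $o(\sqrt n/\log n)$ bits and disprove it at order $n$, and the range in between is open. The entries of the signal are assumed uniformly small. Finally, our comparisons concern optimal risks and say nothing about running time.

## Appendix A

We prove Lemma 1. All estimates are uniform in $\nu$.

*Regular channels.* Write

$$D_w=\sqrt{p_w}-\sqrt{p_0}=\tfrac w2S\sqrt{p_0}+r_w,\qquad\sup_{|w|\le\delta}\|r_w\|_2=o(\delta).$$

Fix $0<\eta<1/10$ and set $\mathcal G=\{p_0>0,\ \langle D^2\rangle\le\eta^2p_0\}$. Then

$$P_0(\mathcal G^c)\le\eta^{-2}\sup_w\|D_w\mathbf 1_{\mathcal G^c}\|_2^2. \tag{12}$$

The right side is $O(\delta^2)$. Since $S^2$ is integrable, $\mathbb E_0S^2\mathbf 1_{\mathcal G^c}=o(1)$, and so $\sup_w\|D_w\mathbf 1_{\mathcal G^c}\|_2=o(\delta)$. Using (12) again, together with $p_w\le2p_0+2D_w^2$, we find $P_w(\mathcal G^c)=o(\delta^2)$. This is (L1).

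On $\mathcal G$ we have $\langle|p_w-p_0|\rangle\le3\eta p_0$, which gives (L2) with constant $9\eta$. For centered $f$ it also gives

$$\sqrt{v(f)}=(1+O(\eta))\Big\|\Big(2\langle fD\rangle+\frac{\langle fD^2\rangle}{\sqrt{p_0}}\Big)\mathbf 1_{\mathcal G}\Big\|_2.$$

By Cauchy–Schwarz, the second term is at most $\eta\langle f^2D^2\rangle^{1/2}$ in absolute value on $\mathcal G$. Its norm is therefore $O(\eta\delta)\langle f^2\rangle^{1/2}$. The first term satisfies

$$\big\|2\langle fD\rangle\mathbf 1_{\mathcal G}-\langle fw\rangle S\sqrt{p_0}\big\|_2=o(\delta)\langle f^2\rangle^{1/2}.$$

Thus (L3) holds with $\tau=O(\eta)$ and $\rho=O(\eta^2\delta^2)+o(\delta^2)$. Letting $\eta\to0$ slowly enough proves (a).

*Smooth channels.* We first record a general fact. Suppose that, for all $w\in\Omega$,

$$|\log\ell_w|\le\tau_0\le1\ \text{ on }\mathcal G,\qquad\mathbb E_0[(1+\ell_w^2)\mathbf 1_{\mathcal G^c}]\le\rho_0.$$

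Then (L1) holds with $\rho_0$, and (L2) holds with $O(\tau_0)$. Since $v(f)=\mathbb E_0[\mathbf 1_{\mathcal G}\langle f\ell\rangle^2/\langle\ell\rangle]$, Minkowski's inequality gives

$$\sqrt{v(f)}=(1+O(\tau_0))\,\|\langle f\ell\rangle\|_{L^2(P_0)}+O\big(\sqrt{\rho_0\langle f^2\rangle}\big). \tag{13}$$

Under (2), take $\mathcal G=\{H\le C_1\log(1/\delta)\}$, or the whole space if $H$ is bounded. For large $C_1$, the hypotheses of (13) hold with $\tau_0=O(\tau_\delta)$ and $\rho_0=O(\delta^{2k+2})$. For centered $f$, (2) gives

$$\langle f\ell\rangle=\sum_{j=1}^k\langle fw^j\rangle S_j+O(\delta^{k+1})\langle f^2\rangle^{1/2}\quad\text{in }L^2(P_0).$$

The sum has squared norm $q(f)$, which proves (b). ∎

## Appendix B

We prove Lemma 2. Fix the data, and let $\mathcal H$ be the Hilbert space of vector-valued functions that are square integrable under the posterior. Each $\psi_i(a)=\psi(a,x_i)$ has norm at most one in $\mathcal H$. The posterior loss is a $1$-Lipschitz function of the point $n^{-1}\sum_i\psi_i(\hat x_i)\in\mathcal H$.

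Restricting an optimal $\hat x$ to the sample moves this point by at most $M^{-1/2}$ in expected norm. Hence $\mathbb E_J\mathcal R_J\le\mathcal R+M^{-1/2}$.

For the converse, let $\mathcal K$ be the convex hull of the points attained by full labelings. By rounding each row independently, every point of $\mathcal K$ is within $n^{-1/2}$ of an attained point. Put $h_i(\zeta)=\max_a(\zeta,\psi_i(a))_{\mathcal H}$. Every point attained by a labeling of the sample is within

$$Z=\sup_{\|\zeta\|\le1}\Big[\frac1M\sum_{l=1}^Mh_{j_l}(\zeta)-\frac1n\sum_{i=1}^nh_i(\zeta)\Big]$$

of $\mathcal K$, because the second average is the support function of $\mathcal K$.

We have $|h_i(\zeta)-h_i(\zeta')|^2\le\sum_a(\zeta-\zeta',\psi_i(a))_{\mathcal H}^2$. Symmetrization followed by the Sudakov–Fernique inequality, a form of vector contraction [19], gives

$$\mathbb EZ\le\frac CM\,\mathbb E\Big\|\sum_{l,a}\xi_{la}\psi_{j_l}(a)\Big\|\le C\sqrt{|\mathcal A|/M},$$

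with independent standard normal $\xi_{la}$. Averaging over the data completes the proof. ∎

## Appendix C

We prove Theorem 3. We use the I-MMSE formula [20]: under $G_\lambda$, the derivative in $\lambda$ of the mutual information is half the total MMSE. The same holds conditionally on other data. Passing from information to MMSE in this way follows [3], [6].

*Channels satisfying the condition in (i).* We claim that, uniformly in $\nu$, one entry carries information

$$I(w;Y)=\tfrac\lambda2{\rm Var}_\nu(w)+o(\delta^2). \tag{14}$$

Let $\bar w=\langle w\rangle$ and $\bar P=\langle P_w\rangle$. Let $\bar S$ be bounded and centered under $P_0$, and put $c=\mathbb E_0S\bar S-\frac12\mathbb E_0\bar S^2$. Regularity implies $p_w=p_0(1+wS)+o(w)$ in $L^1$. Apply the inequality $D(P'\|P'')\ge\mathbb E_{P'}g-\log\mathbb E_{P''}e^g$ with $g=(w-\bar w)\bar S$ and with $g=\bar w\bar S$. This gives

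$$D(P_w\|\bar P)\ge c(w-\bar w)^2-o(\delta^2),\qquad D(\bar P\|P_0)\ge c\bar w^2-o(\delta^2).$$

As $\bar S\to S$ in $L^2$, we have $c\to\lambda/2$. Both directions of (14) now follow from

$$I(w;Y)=\langle D(P_w\|\bar P)\rangle=\langle D(P_w\|P_0)\rangle-D(\bar P\|P_0).$$

Let $\mathcal I(P)=I(W;Y)/(N\delta^2)$. Replace one entry at a time, and apply the chain rule and (14) to the conditional law of that entry. This shows that $\mathcal I(P)=\mathcal I(G_\lambda)+o(1)$. The same argument applies to $P^s$, and to the channel $P\otimes G_\epsilon$ that returns both outputs. Therefore

$$\tfrac\epsilon2\mathcal M(P)\ge\mathcal I(P\otimes G_\epsilon)-\mathcal I(P)\ge\tfrac\epsilon2\mathcal M_{\lambda+\epsilon}-o(1).$$

This proves (i).

The derivative in $s$ of the information under $P^s$ is the sum over $i$ of the information carried by $Y_i$ given the other retained outputs. By (14),

$$\frac d{ds}\mathcal I(P^s)\ge\frac\lambda2\mathcal M(P)-o(1).$$

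Integrating over $[1-\epsilon/\lambda,1]$ gives

$$\tfrac\epsilon2\mathcal M(P)\le\mathcal I(G_\lambda)-\mathcal I(G_{\lambda-\epsilon})+o(1)\le\tfrac\epsilon2\mathcal M_{\lambda-\epsilon}+o(1).$$

*The upper bound for every regular channel.* Quantize $S$ into finitely many cells of positive $P_0$-probability. The cell probabilities are differentiable at zero, so the new channel is regular and satisfies the condition in (i). Its score is the conditional mean of $S$, so its Fisher information can be made larger than $\lambda-\epsilon/2$. Quantization cannot lower the MMSE. The preceding bound, with $\epsilon/2$ in place of $\epsilon$, now gives the claim.

*The lower bound in case (ii).* Theorem 1 gives $\mathcal M(P)\ge\mathcal M(G_{\lambda+\epsilon}^{+\sigma})$ with $\sigma=o(1/n)$. Let $X$ collect the rows of all factors, and let $F$ be the set of rows involved in a disclosed entry. Then $F$ is independent of $X$, and $\mathbb E|F|=o(n)$.

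Fix the disclosed positions. Give the observer $X_F$ and all outputs $Y$ of $G_{\lambda+\epsilon}$, which can only lower the MMSE. Call an entry *inner* if it involves no row of $F$. The rows are independent, so $X_F$ is independent of $X_{F^c}$ and the inner outputs. Hence

$$I(X_{F^c};X_F|Y)\le I(X_{F^c};Y_{\rm other}\,|\,X_F,Y_{\rm inner})\le C|F|.$$

The last bound holds because each of the $O(n|F|)$ other outputs carries information $O(1/n)$.

Let $Y'$ be an additional observation of the inner entries through $G_\epsilon$. Then

$$I(W;Y'|Y)-I(W;Y'|Y,X_F)=I(Y';X_F|Y)\le C|F|.$$

Bound the first term from below and the second from above by the I-MMSE formula. This yields

$$\sum_{\rm inner}{\rm mmse}(W_i|Y,X_F)\ge\sum_{\rm inner}{\rm mmse}(W_i|G_{\lambda+2\epsilon})-2C|F|/\epsilon.$$

The other entries contribute $O(|F|)$ to the total MMSE. Average over the disclosed positions and divide by $N\delta^2\asymp n$. We obtain $\mathcal M(P)\ge\mathcal M_{\lambda+2\epsilon}-o(1)$, and $\epsilon$ is arbitrary. ∎

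## Appendix D

We prove Theorem 4. Let $T$ be uniform on $\{0,1\}$ and let the $x_i$ be independent uniform signs. For real $t$ and small $\gamma>0$, set

$$W_{ij}=T\Big(\frac{\gamma x_ix_j}{\sqrt n}+\frac{\gamma^2t}{n}\Big),\qquad i<j.$$

The task is to guess $T$. Its risk is $\frac12-\frac14\mathbb E_0|\Lambda-1|$, where $\Lambda$ is the likelihood ratio of $T=1$ to $T=0$. Norms below are in $L^2(P_0)$.

When $T=1$, the expansion (2) gives $\ell_{W_{ij}}=1+\alpha_0+x_ix_j\alpha_1$, with centered functions

$$\alpha_0=\frac{\gamma^2}n(tS_1+S_2)+O(n^{-3/2}),\qquad\alpha_1=\frac\gamma{\sqrt n}S_1+O(n^{-3/2}).$$

The orthogonal projection of $\Lambda-1$ onto sums of functions of single entries is $\Lambda_1=\sum_{i<j}\alpha_0(Y_{ij})$. It converges, with its second moment, to a centered Gaussian of variance

$$v=\tfrac12\gamma^4\|tS_1+S_2\|^2.$$

For an independent copy $x'$ of $x$, we have $\mathbb E_0\Lambda^2=\mathbb E\prod_{i<j}(1+\chi_{ij})$, where

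$$\chi_{ij}=\|\alpha_0\|^2+(x_ix_j+x_i'x_j')\,\mathbb E_0\alpha_0\alpha_1+x_ix_jx_i'x_j'\|\alpha_1\|^2.$$

Let $z_1,z_2,z_3$ be the sums of $x_i$, of $x_i'$ and of $x_ix_i'$, each divided by $\sqrt n$. Expanding the logarithm to second order gives

$$\sum_{i<j}\log(1+\chi_{ij})=v-\frac{\lambda^2\gamma^4}4+\frac{\lambda\gamma^2}2(z_3^2-1)+O(n^{-1/2})(1+z_1^2+z_2^2+z_3^2).$$

The three sums are sub-Gaussian, so the exponential of this expression is uniformly integrable for small $\gamma$. By the central limit theorem,

$$\mathbb E_0\Lambda^2\longrightarrow\frac{e^{v-\lambda\gamma^2/2-\lambda^2\gamma^4/4}}{\sqrt{1-\lambda\gamma^2}}=1+v+O(\gamma^6).$$

Hence $\limsup\mathbb E_0(\Lambda-1-\Lambda_1)^2=O(\gamma^6)$, and

$$\mathcal R(P)=\frac12-\frac{\gamma^2}{4\sqrt\pi}\sqrt{(t,1)B_P(t,1)^\top}+O(\gamma^3)+o(1). \tag{15}$$

If $B_Q-B_P$ is not positive semidefinite, its quadratic form is negative on an open cone, and so at some vector $(t,1)$. Fix this $t$ and take $\gamma$ small. Then (15) proves the first assertion.

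If $B_P=B_Q$, the second assertion follows from (10). If $B_P\ne B_Q$, the two quadratic forms differ at some $(t,1)$. Formula (15) holds for $P^s$ and $Q^s$ with $sB$ in place of $B$, uniformly in $s\in[0,1]$. For small $\gamma$, the integral in (10) therefore stays bounded away from zero. ∎
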